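# ON ORDER, PARITY AND THE NUMBER OF RESTORATIONS IN ALGORITHMS OF THE GRADIENT PROJECTION TYPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider algorithms which follow level sets of the constraints along Taylor arcs of a fixed degree $s$, and occasionally restore feasibility. For smooth, uniformly regular problems of unrestricted dimension, whose cost has $q+1$ bounded derivatives, we determine up to constant factors the worst case number of steps needed to reach an $\eta$-approximate Kuhn-Tucker point from a feasible point with at most $R\ge2$ restorations. Arcs of degree $2k$ turn out to be as good as arcs of degree $2k+1$. When $s=q$, the optimal order of the step count is attained with two restorations if $q$ is even, but requires of the order of $\eta^{-1/q}$ restorations if $q$ is odd.

## 1. Introduction

Gradient projection [12], [16] and gradient restoration methods [13] alternate between moving along the constraints and returning to them. Mukai and Polak [14] showed how the return can be truncated without loss of convergence. Their scheme skips restoration while the constraint error is within a tolerance, and meanwhile moves tangentially to the level set through the current, infeasible point. They also remark that less work is spent on projection when the direction satisfies the constraints to first order. This suggests a quantitative question. How many restorations can be skipped without slowing the algorithm down, and how does the answer depend on the order to which the steps satisfy the constraints?

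The number of steps alone is well understood. If the cost has $q+1$ bounded derivatives, then of the order of $\eta^{-1-1/q}$ steps are sufficient [5] and necessary [8] to make the gradient of an unconstrained problem smaller than $\eta$. Corresponding upper bounds are known on manifolds [2], [6] and for inexact restoration [7], but these methods provide for a restoration in every iteration. Landing methods [1] include a correction in every step. Retractions are counted separately from cost evaluations in [18]. The closest earlier work is that of Bielschowsky and Gomes [4], who restore only on leaving a "trust cylinder," and of Gratton and Toint [10]. Lemmas 3.8 and 3.9 of [10] imply that $O(\eta^{-2})$ tangent steps and $O(\eta^{-1})$ restorations suffice for equality constrained problems. These papers give no lower bound on the number of restorations.

We answer the question for all orders. Let the steps between restorations be Taylor arcs of degree $s$ of geodesics of the current level set, so that $s=1$ gives the straight steps of [14]. Set

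$$\text{(1.1)}\qquad \sigma=\text{the least even integer greater than }s,\qquad R_*=\eta^{-1+(\sigma-2)/q}.$$

We assume a feasible start, uniform bounds on the derivatives and on the possible decrease in cost, and a uniform Mangasarian-Fromovitz condition. We show that with at most $R\ge2$ restorations the worst case number of steps, over all dimensions, is of the exact order

$$\text{(1.2)}\qquad \eta^{-1-1/q}\max\{1,(R_*/R)^{1/(\sigma-1)}\}.$$

Thus, with straight steps, higher derivatives of the cost reduce the optimal number of steps, but the number of restorations needed to attain it stays of order $1/\eta$. With curved steps the gain comes entirely from the even degrees. The lower bound holds for randomized algorithms which know the constraints completely. As in [5], [9], the work of solving polynomial model problems is not counted.

We first state an algorithm model, then construct a step map with small drift, and then use it in an algorithm attaining (1.2). The last section proves the lower bound. Two devices are borrowed: the triple composition of Suzuki [17] and Yoshida [20] (see [11, II.4]), and the chain of hidden random directions of [8], [19].

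## 2. Basic Algorithm Model

Consider the problem

$$\text{(2.1)}\qquad \min\{f(x)\mid g(x)=0,\ h(x)\le0\},$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$. Norms are Euclidean norms or the induced operator norms, and $B(x,\delta)$ is a closed ball. Superscripts denote components, and $\partial g$, $\partial h$ are Jacobians. Following [14], we write

$$h^+=\max\{0,h\},\quad h^-=\min\{0,h\},\quad p(x)=\|(g(x),h^+(x))\|,\quad P(\varepsilon)=\{x\mid p(x)\le\varepsilon\}.$$

We fix integers $q,s\ge1$ and a number $L\ge1$, and define $\sigma$ and $R_*$ by (1.1). Our problem class consists of all problems (2.1), with any $n,m,\ell$ and with a given starting point $z_0$, which satisfy the following hypothesis.

**Assumption 1:** The point $z_0$ is feasible, and for every $x\in P(1)$:

(i) On $B(x,1)$, the derivatives of $f$ of orders $1,\dots,q+1$, and those of $g$ and $h$ of orders $1,\dots,\max\{q+1,\sigma\}$, are continuous and have norm at most $L$.

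(ii) $\|\partial g(x)^T\psi\|\ge\|\psi\|/L$ for all $\psi$. Moreover, there is a vector $a(x)$, with $\|a(x)\|\le1$ and $\partial g(x)a(x)=0$, such that $\langle\nabla h^j(x),a(x)\rangle\le-1/L$ whenever $h^j(x)\ge-1/L$.

(iii) $f(x)\ge f(z_0)-L$. ¤

**Definition 1:** A point $x$ is an *$\eta$-Kuhn-Tucker point* ($\eta$-KTP) if $p(x)\le\eta$ and there are multipliers $\psi$ and $\mu\ge0$ with

$$\|\nabla f(x)+\partial g(x)^T\psi+\partial h(x)^T\mu\|\le\eta,\qquad \sum_j\mu^j|h^j(x)|\le\eta.\qquad ¤$$

Where $\partial g$ has full row rank, let $\partial g^\dagger=\partial g^T(\partial g\,\partial g^T)^{-1}$ and $\Pi=I-\partial g^\dagger\partial g$. Define

$$\Gamma_1(x,e)=e,\qquad \Gamma_2(x,e)=-\partial g(x)^\dagger D^2g(x)[e,e],\qquad \Gamma_{j+1}=(D_x\Gamma_j)e+(D_e\Gamma_j)\Gamma_2,$$

$$\text{(2.2)}\qquad \Phi(z,e)=z+\sum_{j=1}^s\frac{\Gamma_j(z,e)}{j!}.$$

The function $\Gamma_j$ is a homogeneous polynomial of degree $j$ in $e$, and involves derivatives of $g$ up to order $j$. If $\partial g(z)e=0$, then $\lambda\mapsto\Phi(z,\lambda e)$ is the Taylor polynomial of degree $s$ of the geodesic of $\{x\mid g(x)=g(z)\}$ which leaves $z$ with velocity $e$. Formula (2.2) needs no inner iteration and does not use the residual $g(z)$.

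**Definition 2:** A move from $z$ to $\Phi(z,e)$ is a *continuation step* if

$$\text{(2.3)}\qquad \partial g(z)e=0,\qquad h^-(z)+\partial h(z)e\le0,\qquad \|e\|\le1.$$

Every other move, to any point whatever, is a *restoration*. ¤

The first two conditions in (2.3) are the constraints of the direction finding problem (4.11) of [14].

**Algorithm Model 1**

*Parameter:* An integer $Q\ge0$, which may depend on $\eta$ but not on the problem.

*Data:* $\eta$, $z_0$, and the functions $g$, $h$.

*Step 0:* Set $i=0$.

*Step 1:* Obtain the value of $f$, and all its derivatives which exist, at the iterate $z_i$.

*Step 2:* Obtain the value of $f$ at any trial points, using at most $Q$ of these in the whole run.

*Step 3:* Either stop, or move to a point $z_{i+1}$ by a continuation step or a restoration, set $i=i+1$ and go to step 1. ¤

All choices may depend measurably on the information obtained so far and on a random seed. Note that restoring a trial point which a line search then rejects is free of charge.

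**Definition 3:** $N(\eta,R)$ is the least $N$ for which some algorithm of this form has the following property. On every problem satisfying Assumption 1, with probability at least $1/2$, one of its first $N$ iterates is an $\eta$-KTP and is reached with at most $R$ restorations. ¤

In Sections 3 and 4, constants implied by $O(\cdot)$ or by the word "small" depend only on $q$, $s$ and $L$.

## 3. A Structure for the Continuation Map

We first estimate the change in $g$ caused by one step.

**Proposition 1:** Let $z\in P(1)$, and let $e$ be small with $\partial g(z)e=0$. Then $\Phi(z,e)=z+e+O(\|e\|^2)$ and $g(\Phi(z,e))-g(z)=O(\|e\|^{s+1})$. If $s$ is even, then

$$\text{(3.1)}\qquad g(\Phi(z,e))-g(z)=\Delta(z,e)+O(\|e\|^{s+2}),\qquad \Delta(x,e)\triangleq-\frac{\partial g(x)\Gamma_{s+1}(x,e)}{(s+1)!}.$$

*Proof:* On $B(z,1/(2L^2))$ the least singular value of $\partial g$ is at least $1/(2L)$. Hence on this ball $\Pi$ has Lipschitz constant $O(1)$, and $\Gamma_j(x,e)=O(\|e\|^j)$ for $j\le\sigma$. This gives the first estimate.

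Let $\xi$ be a solution of $\xi''=\Gamma_2(\xi,\xi')$ with $\xi(0)=z$, $\xi'(0)=e$. Then $(g\circ\xi)''=0$ and $(g\circ\xi)'(0)=0$, so $g\circ\xi$ is constant. Thus $\xi'$ is tangent and $\xi''$ is normal to the level set. It follows that $\|\xi'\|=\|e\|$, and that $\xi$ exists and stays in the ball on $[0,1]$.

Since $\xi^{(j)}=\Gamma_j(\xi,\xi')$, Taylor's formula gives $\Phi(z,e)-\xi(1)=O(\|e\|^{s+1})$. For even $s$ we have $\sigma=s+2$, and one more term is available:

$$\Phi(z,e)-\xi(1)=-\Gamma_{s+1}(z,e)/(s+1)!+O(\|e\|^{s+2}).$$

The remaining assertions follow from $g(\xi(1))=g(z)$. ¤

For even $s$ the function $\Delta$ is odd in $e$, so one backward step can cancel the leading drift of two forward steps. If $s$ is odd, we use the single weight $\alpha_1=1$. If $s$ is even, we use the three weights of [17], [20],

$$\text{(3.2)}\qquad \alpha_1=\alpha_3=(2-2^{1/(s+1)})^{-1},\qquad \alpha_2=-2^{1/(s+1)}\alpha_1,$$

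which satisfy $\sum\alpha_l=1$ and $\sum\alpha_l^{s+1}=0$. In both cases the partial sums of the weights lie in $[-1,2]$. We define $A(z,e)$ to be the last of the points

$$\text{(3.3)}\qquad y_0=z,\qquad y_l=\Phi\big(y_{l-1},\alpha_l\Pi(y_{l-1})e\big).$$

**Proposition 2:** Let $z\in P(1/2)$, let $e$ be small with $\partial g(z)e=0$, and let $k\ge1$. Let $z'$ be obtained from $z$ by $k$ successive applications of $A(\cdot,e/k)$. Then every point generated on the way has the form $z+\theta e+O(\|e\|^2)$ with $\theta\in[-1/k,1+1/k]$, and

$$\text{(3.4)}\qquad z'=z+e+O(\|e\|^2),\qquad g(z')-g(z)=O(\|e\|^\sigma k^{1-\sigma}).$$

*Proof:* There are at most $3k$ steps. By induction, each has length $O(\|e\|/k)$ and starts at a point $y\in P(1)$ with $y-z=O(\|e\|)$. At such a point $\Pi(y)e=e+O(\|e\|^2)$. Hence a step with weight $\alpha_l$ has displacement $\alpha_le/k+O(\|e\|^2/k)$. Summation gives the assertions on the position of the points.

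It remains to show that one application of $A(\cdot,\bar e)$, with $\bar e=e/k$, changes $g$ by $O(\|\bar e\|^\sigma)$. For odd $s$ this is Proposition 1. For even $s$, Assumption 1(i) gives $D_x\Delta(x,e)=O(\|e\|^{s+1})$ and $D_e\Delta(x,e)=O(\|e\|^s)$. Therefore the points $y_0,\dots,y_3$ of one application satisfy

$$g(y_l)-g(y_{l-1})=\alpha_l^{s+1}\Delta(y_0,\Pi(y_0)\bar e)+O(\|\bar e\|^{s+2}).$$

The leading terms add up to zero. ¤

## 4. An Algorithm with Few Restorations

The algorithm below carries two points. All functions are evaluated at the iterates, the current one being $z$. The reference point $x$ is computed from Taylor models, and $z$ follows it at a distance $O(\varepsilon)$. We set $K=7L^3$.

**Algorithm 2**

*Parameters:* $\eta\in(0,1]$, $\gamma>0$, $\varepsilon=\gamma\eta^{1/q}$, and an integer $k\ge8KL$.

*Step 0:* Set $x=z=z_0$.

*Step 1:* Let $\hat f,\hat g,\hat h$ be the Taylor polynomials of degree $q$ of $f,g,h$ at $z$. Compute a solution $x'$ of

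$$\text{(4.1)}\qquad \min\Big\{\hat f(y)+\frac{\eta}{4\varepsilon}\|y-x\|^2\ \Big|\ \hat g(y)=0,\ \hat h(y)\le0,\ \|y-x\|\le\varepsilon\Big\}.$$

*Step 2:* If $\|x'-x\|<\varepsilon$, move from $z$ to $x'$ and stop.

*Step 3:* If this is the first pass, or if $\|g(z)\|>\varepsilon/2$, call the pass *restoring* and set $b=-g(z)$; else set $b=0$. Compute the solution $e$ of

$$\text{(4.2)}\qquad \min\{\|z+e-x'\|\mid \partial g(z)e=b,\ \ h^j(z)+\langle\nabla h^j(z),e\rangle\le-\varepsilon\ \ \forall j\}.$$

*Step 4:* In a restoring pass, move to $z'=z+e$. Otherwise move to $z'$ by $k$ applications of $A(\cdot,e/k)$.

*Comment:* Every point generated by (3.3) counts as an iterate. A restoring pass takes a single Newton step of the kind introduced by Robinson [15].

*Step 5:* Set $x=x'$, $z=z'$ and go to step 1. ¤

We take $\gamma$, and hence $\varepsilon$, to be small. No implied constant below depends on $\gamma$, $\eta$ or $k$. We shall show that every pass begins with

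$$\text{(4.3)}\qquad \|z-x\|\le K\varepsilon,\qquad p(z)\le\varepsilon,\qquad p(x)\le L((K+1)\varepsilon)^{q+1},$$

and that every pass but the first begins with

$$\text{(4.4)}\qquad h^j(z)\le-\varepsilon/2\quad\forall j.$$

**Proposition 3:** Suppose that (4.3) holds. Then (4.1) has a solution $x'$, and $p(x')\le L((K+1)\varepsilon)^{q+1}$. If $\|x'-x\|=\varepsilon$, then $f(x')\le f(x)-\eta\varepsilon/8$. Otherwise $x'$ is an $\eta$-KTP.

*Proof:* On $B(z,(K+2)\varepsilon)$ the models have errors $O(\varepsilon^{q+1})$, and their first derivatives have errors $O(\varepsilon^q)$. Their Jacobians differ from those at $z$ by $O(\varepsilon)$. Let $I=\{j\mid h^j(z)\ge-1/L\}$. For $j\notin I$ we have $\hat h^j<0$ throughout this ball.

Let $y=x+\theta a(z)$ with $0\le\theta\le\varepsilon$. Then $\hat g(y)=O(\varepsilon^{q+1}+\theta\varepsilon)$. The map $v\mapsto v-\hat g(y+\partial g(z)^\dagger v)$ has derivative $O(\varepsilon)$ on $B(0,2\|\hat g(y)\|)$, so it is a contraction of this ball into itself. Its fixed point yields a point $\hat x$ with $\hat g(\hat x)=0$ and $\hat x-y=O(\varepsilon^{q+1}+\theta\varepsilon)$. For $j\in I$,

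$$\hat h^j(\hat x)\le-\theta/L+O(\varepsilon^{q+1}+\theta\varepsilon).$$

Taking for $\theta$ a suitable constant multiple of $\varepsilon^{q+1}$, we obtain a feasible point $\hat x$ of (4.1) with $\hat x-x=O(\varepsilon^{q+1})$. Hence $x'$ exists. The bound on $p(x')$ is Taylor's estimate, since $\|x'-z\|\le(K+1)\varepsilon$.

If $\|x'-x\|=\varepsilon$, comparison with $\hat x$ gives

$$f(x')\le f(x)-\eta\varepsilon/4+O(\varepsilon^{q+1}).$$

Because $\varepsilon^q=\gamma^q\eta$, the right side is at most $f(x)-\eta\varepsilon/8$.

Now let $\|x'-x\|<\varepsilon$. By the F. John conditions there are $\mu_0\ge0$, $\psi$ and $\mu\ge0$, not all zero, such that $\mu^j\hat h^j(x')=0$ for all $j$ and

$$\text{(4.5)}\qquad \mu_0\Big(\nabla\hat f(x')+\frac{\eta}{2\varepsilon}(x'-x)\Big)+\partial\hat g(x')^T\psi+\partial\hat h(x')^T\mu=0.$$

In particular $\mu^j=0$ for $j\notin I$. With $\beta=\|\psi\|+\sum_j\mu^j$, (4.5) implies

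$$\partial g(z)^T\psi+\partial h(z)^T\mu=O(\mu_0+\varepsilon\beta).$$

Taking the scalar product with $a(z)$ gives $\sum_j\mu^j=O(\mu_0+\varepsilon\beta)$. Assumption 1(ii) then gives the same bound for $\|\psi\|$. Hence $\beta=O(\mu_0)$, and we may take $\mu_0=1$, $\beta=O(1)$. Returning to (4.5), we obtain

$$\|\nabla f(x')+\partial g(x')^T\psi+\partial h(x')^T\mu\|\le\eta/2+O(\varepsilon^q)\le\eta.$$

Finally, $p(x')$ and $\sum_j\mu^j|h^j(x')|$ are $O(\varepsilon^{q+1})$, and so are at most $\eta$. ¤

**Proposition 4:** Algorithm 2 is well defined, and (4.3), (4.4) hold as stated. A restoring pass ends with $\|g(z')\|\le\varepsilon/4$. In any other pass which reaches step 4, all moves are continuation steps within $P(\varepsilon)$, and

$$\text{(4.6)}\qquad g(z')-g(z)=O(\varepsilon^\sigma k^{1-\sigma}).$$

*Proof:* Clearly (4.3) holds initially. We proceed by induction, and consider a pass which reaches step 3. Set

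$$e_0=x'-z+\partial g(z)^\dagger\big(b-\partial g(z)(x'-z)\big).$$

Then $\partial g(z)e_0=b$. Since $\partial g(z)(x'-z)=-g(z)+O(\varepsilon^2)$, we have $\|z+e_0-x'\|\le2L\varepsilon$. Consequently

$$h^j(z)+\langle\nabla h^j(z),e_0\rangle\le h^j(x')+2L^2\varepsilon+O(\varepsilon^2)\le3L^2\varepsilon.$$

The vector $e_0+4L^3\varepsilon\,a(z)$ is therefore feasible in (4.2). For $j\in I$ this follows from Assumption 1(ii), and for $j\notin I$ from $h^j(z)<-1/L$. Hence $e$ exists, and

$$\|z+e-x'\|\le6L^3\varepsilon,\qquad \|e\|\le2K\varepsilon.$$

In either case of step 4, $z'=z+e+O(\varepsilon^2)$. Thus $\|z'-x'\|\le K\varepsilon$ and $h^j(z')\le-\varepsilon/2$ for all $j$. In a restoring pass, $\|g(z')\|=O(\varepsilon^2)\le\varepsilon/4$.

In a pass which is not restoring, (4.6) follows from (3.4). Let $y=z+\theta e+O(\varepsilon^2)$ be any of its iterates. Then $\|g(y)\|\le\|g(z)\|+O(\varepsilon^2)\le\varepsilon$. The affine function $\theta\mapsto h^j(z)+\theta\langle\nabla h^j(z),e\rangle$ is at most $-\varepsilon/2$ on $[0,1]$, by (4.2) and (4.4). Therefore

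$$h^j(y)\le-\varepsilon/2+2KL\varepsilon/k+O(\varepsilon^2)\le-\varepsilon/8.$$

If $y'=\Phi(y,e')$ is the next iterate of the pass, it follows that

$$h^-(y)+\partial h(y)e'=h(y')+O(\varepsilon^2)\le0.$$

The other two conditions in (2.3) hold by construction. Together with Proposition 3, these estimates give (4.3) and (4.4) for the next pass. ¤

Counting passes now gives the upper bound.

**Theorem 1:** There are $\gamma,C>0$, depending only on $q,s,L$, with the following property. For every $\eta\in(0,1]$ and every integer $R\ge2$ there is a $k$ such that, under Assumption 1, Algorithm 2 stops at an $\eta$-KTP after at most $R$ restorations and at most

$$C\eta^{-1-1/q}\max\{1,(R_*/R)^{1/(\sigma-1)}\}$$

iterates. All the iterates lie in $P(\gamma\eta^{1/q})$.

*Proof:* By Proposition 3 and Assumption 1(iii), at most $8L/(\eta\varepsilon)$ passes reach step 4, and the algorithm stops at an $\eta$-KTP. Each pass generates at most $3k$ iterates, and these lie in $P(\varepsilon)$ by Propositions 3 and 4.

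Between two consecutive restoring passes, $\|g\|$ grows by more than $\varepsilon/4$. By (4.6), the number of restoring passes after the first is therefore at most

$$\frac4\varepsilon\cdot\frac{8L}{\eta\varepsilon}\cdot O(\varepsilon^\sigma k^{1-\sigma})\le C'R_*k^{1-\sigma},$$

where $C'$ depends only on $q,s,L$. Let $k$ be the least integer $k\ge8KL$ for which the right side is less than $R-1$. Including the first pass and the final move, there are then at most $R$ restorations. Since $R-1\ge R/2$, we have $k=O(\max\{1,(R_*/R)^{1/(\sigma-1)}\})$. ¤

## 5. A Lower Bound

We shall construct constraints on which all continuation steps, forward or backward, drift the same way. We then construct a cost which forces an algorithm to travel a distance of order $1/\eta$, and to come within $O(\eta^{1/q})$ of the feasible set at many places along the way. In this section constants depend only on $q$ and $s$, and $i=\sqrt{-1}$.

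The variables are $x=(t,u,\zeta)$, where $t\in\mathbb R$, $u\in\mathbb C=\mathbb R^2$ and $\zeta=(\zeta_1,\dots,\zeta_M)\in(\mathbb R^{n_0})^M$. There are no inequalities, and

$$\text{(5.1)}\qquad g(x)=\exp(-i\omega t)\,u-1,\qquad z_0=(0,1,0).$$

The singular values of $\partial g$ are everywhere at least $1$, and $\big||u|-1\big|\le p(x)$.

**Proposition 5:** There are $\omega\in(0,1]$, $c_0>0$ and $\kappa\in\{-1,1\}$, depending only on $s$, such that every continuation step from $(t,u,\zeta)$ to $(t+\tau,u',\zeta')$ multiplies $|u|$ by a factor $\lambda>0$ with $\kappa\log\lambda\ge c_0|\tau|^\sigma$.

*Proof:* A level set of $g$ is the product of a helix (a line if $u=0$) with the space of $\zeta$. Its geodesics are the curves

$$\theta\mapsto(t+\theta\tau,\ \exp(i\omega\theta\tau)u,\ \zeta+\theta\dot\zeta).$$

Hence $u'=E(i\omega\tau)u$, where $E(\xi)=\sum_{l=0}^s\xi^l/l!$, and $|\tau|\le1$ by (2.3).

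We use an expansion familiar from the stability theory of Runge-Kutta methods. The derivative of $\exp(-\xi)E(\xi)$ is $-\exp(-\xi)\xi^s/s!$. Therefore

$$\log\big(\exp(-\xi)E(\xi)\big)=-\frac{\xi^{s+1}}{(s+1)!}+\frac{\xi^{s+2}}{(s+2)\,s!}+O(|\xi|^{s+3}).$$

Put $\xi=i\theta$ with $\theta$ real, and take real parts. Of the two powers shown, only the even one survives, and its exponent is $\sigma$. Thus $\log|E(i\theta)|=c_s\theta^\sigma+O(|\theta|^{\sigma+1})$ with $c_s\ne0$. It suffices to take $\omega$ small and $\kappa=\operatorname{sgn}c_s$. ¤

To define the cost, we fix five $C^\infty$ functions on $\mathbb R$:

* $S$ is nondecreasing, with $S=0$ on $(-\infty,2]$ and $S=1$ on $[3,\infty)$.
* $U=0$ on $(-\infty,1]$, $0\le U'\le1$, $U'=1$ on $[2,3]$, and $U'=0$ on $[4,\infty)$.
* $V=0$ on $(-\infty,-2]$, $0\le V'\le1$, $V'=1$ on $[-1,2]$, and $V'=0$ on $[3,\infty)$.
* $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-40,40)$, and $|\chi'|\le1/30$.
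* $\rho$ is convex, with $\rho(t)=|t|$ for $|t|\ge1$.

Thus $0\le U\le3$, $0\le V\le5$, $\rho\ge0$ and $|\rho'|\le1$. Given unit vectors $v_1,\dots,v_M\in\mathbb R^{n_0}$, and a further variable $r\in\mathbb C$, set

$$H(\zeta_j)=\sqrt{1+\|\zeta_j\|^2}-1,\qquad y_j=\langle v_j,\zeta_j\rangle-\tfrac12H(\zeta_j),$$

$$S_j=S(y_j)\ \ (1\le j\le M),\qquad S_0=1,\qquad S_{M+1}=0,\qquad t_j=100j,$$

$$b_j(t)=100+\rho(t-t_j)-\rho(t-t_{j+1})\in[0,200],\qquad G_j=S_{j+1}+S_{j-1}\,\chi(t-t_j)\,\chi(|r|),$$

$$\text{(5.2)}\qquad F(t,r,\zeta)=\rho(t-t_1)+\sum_{j=1}^M\big[H(\zeta_j)-3U(y_j)-3G_jV(y_j)-S_jb_j(t)\big].$$

One may read $S_j=1$ as saying that $v_j$ has been found. Once $v_1,\dots,v_{j-1}$ have been found, the terms in $t$ lead to $t_j$. There the factor $G_j$ discloses $v_j$, provided that $|r|$ is not large.

The next proposition is proved in the Appendix.

**Proposition 6:** $F(0)-\inf F\le400M$ and $\|\nabla_rF\|\le1/2$. Moreover, $\|\nabla F\|\le C_1\sqrt M$ and $\|D^lF\|\le C_l$ for $l\ge2$, where $C_l$ depends only on $l$. ¤

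**Lemma 1:** Suppose that $|r|\le1$, $|\partial F/\partial t|<1/2$, and $\|\nabla_{\zeta_j}F\|<1/2$ for all $j$. Then $y_M>3$.

*Proof:* Since $S'$, $V$, $\chi$ and $b_j$ are nonnegative,

$$\text{(5.3)}\qquad \nabla_{\zeta_j}F=\nabla H(\zeta_j)-m_j\nabla y_j,\quad\text{with}\quad m_j\ge3U'(y_j)+3G_jV'(y_j)\ge0.$$

We have $\|\nabla H\|<1$ and $\|\nabla y_j\|\ge1/2$, so $m_j<3$. Hence $y_j\notin[2,3]$, and $S_j\in\{0,1\}$.

Next we show that $y_j>-1$. Suppose that $y_j<0$, so that $\zeta_j\neq0$. Since

$$\langle\nabla H(\zeta_j),\zeta_j\rangle=\|\zeta_j\|^2/\sqrt{1+\|\zeta_j\|^2}\ge H(\zeta_j),$$

we have $\langle\nabla y_j,\zeta_j\rangle\le y_j<0$. The scalar product of (5.3) with $\zeta_j$ now gives $\|\zeta_j\|/\sqrt{1+\|\zeta_j\|^2}<1/2$. Thus $\|\zeta_j\|<1/\sqrt3$ and $y_j\ge-\frac32\|\zeta_j\|>-1$.

Consequently, whenever $S_j=0$ we have $y_j\in(-1,2)$ and $V'(y_j)=1$. By (5.3) this forces $G_j<1$, and hence $S_{j+1}=0$.

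Suppose that $S_M=0$, and let $k$ be the first index with $S_k=0$. Then $S_j=1$ for $j<k$ and $S_j=0$ for $j\ge k$. The terms $b_j$ telescope, and

$$\frac{\partial F}{\partial t}=\rho'(t-t_k)-3\sum_jS_{j-1}\chi'(t-t_j)\chi(|r|)V(y_j).$$

At most one summand is nonzero, so the second term has modulus at most $1/2$. Therefore $|\rho'(t-t_k)|<1$, which implies $|t-t_k|<1$. But then $G_k\ge1$, a contradiction. Hence $S_M=1$ and $y_M>3$. ¤

We now set

$$\text{(5.4)}\qquad \varepsilon=\Lambda\eta^{1/q},\qquad M=\Big\lfloor\frac1{1600\,\eta\varepsilon}\Big\rfloor,\qquad f(x)=4\eta\varepsilon\,F\Big(\frac t\varepsilon,\frac{g(x)}\varepsilon,\frac\zeta\varepsilon\Big).$$

The constant $\Lambda\ge1$ is chosen below, and $\eta$ is so small that $\varepsilon\le1/80$. Then $\eta\le\varepsilon$ and $M\ge1/(3200\eta\varepsilon)$. We write $y_j(x)$ for the value of $y_j$ at the scaled point in (5.4).

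**Proposition 7:** There are $\Lambda$ and $L_0$, depending only on $q$ and $s$, such that the problem (5.1), (5.4) satisfies Assumption 1 for every $L\ge L_0$. Every $\eta$-KTP $x$ of this problem has $y_M(x)>3$.

*Proof:* Proposition 6 gives $f(z_0)-\inf f\le1$. Points within distance $1$ of $P(1)$ have $|u|\le3$. On that set the map $x\mapsto(t,g(x),\zeta)$ has bounded derivatives of each order, and those of order at least two have only an $r$ component. By the chain rule and Proposition 6,

$$\|\nabla f\|=O(\eta\sqrt M)=O(\Lambda^{-1/2}),\qquad \|D^lf\|=O(\eta\varepsilon^{1-l})=O(\Lambda^{-q})\quad(2\le l\le q+1).$$

We choose $\Lambda$ to make these norms at most $1$, and $L_0\ge1$ to bound the required derivatives of $g$.

Let $x$ be an $\eta$-KTP. Then $|g(x)/\varepsilon|\le1$, and $|\langle\nabla f(x),e\rangle|\le\eta\|e\|$ whenever $\partial g(x)e=0$. The directions of $\zeta_j$ give $\|\nabla_{\zeta_j}F\|\le1/4$. The direction $e=(1,i\omega u,0)$, whose norm is less than $2$, gives $|\partial F/\partial t|<1/2$. Lemma 1 now applies. ¤

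Define the disjoint closed sets

$$W_j=\{x\mid |t-\varepsilon t_j|\le40\varepsilon,\ p(x)\le40\varepsilon\},\qquad j=1,\dots,M.$$

The following result, also proved in the Appendix, says that none of them can be skipped.

**Proposition 8:** Let an algorithm of the form of Algorithm Model 1 and an integer $N\geq1$ be given, and let $n_0=(16M+1)(N+Q)$. There are unit vectors $v_1,\dots,v_M$ such that, with probability at least $3/4$, every $\eta$-KTP among the first $N$ iterates is preceded by an iterate in each of $W_1,\dots,W_M$. ¤

**Lemma 2:** Suppose that a sequence of at most $N$ iterates, with at most $R$ restorations, meets every $W_j$. Then $N\ge M$ and

$$\text{(5.5)}\qquad N^{\sigma-1}(R+1)\ge c_1M^\sigma\varepsilon^{\sigma-1},$$

where $c_1>0$ depends only on $s$.

*Proof:* The sets $W_j$ are disjoint, so $N\ge M$. If $R+1>M/4$, this already implies (5.5). Suppose therefore that $R+1\le M/4$.

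Cut the sequence at the restorations into at most $R+1$ pieces. By Proposition 5, $|u|$ is monotone on each piece. Hence those iterates of a piece which lie in the shell $\big||u|-1\big|\le40\varepsilon$ form a block of consecutive iterates. This shell contains every $W_j$.

If a block has $\nu$ steps, with increments $\tau_1,\dots,\tau_\nu$ in $t$, then

$$c_0\sum_l|\tau_l|^\sigma\le\log\frac{1+40\varepsilon}{1-40\varepsilon}\le160\varepsilon.$$

By Hölder's inequality, its values of $t$ lie in an interval of length at most

$$\text{(5.6)}\qquad \nu^{1-1/\sigma}(160\varepsilon/c_0)^{1/\sigma}.$$

A block whose values of $t$ lie in an interval of length $\lambda$ meets at most $2+\lambda/(100\varepsilon)$ of the sets $W_j$. Summing over the blocks, and using Hölder's inequality again, we get

$$M\le2(R+1)+\frac{(160\varepsilon/c_0)^{1/\sigma}}{100\,\varepsilon}\,N^{1-1/\sigma}(R+1)^{1/\sigma}.$$

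Since $2(R+1)\le M/2$, (5.5) follows. ¤

The two halves of the argument can now be put together.

**Theorem 2:** For all $q,s\ge1$ there are $L_0,\eta_0,c>0$, and for every $L\ge L_0$ there is a $C>0$, such that for all $\eta\in(0,\eta_0]$ and all integers $R\ge2$,

$$c\ \le\ \frac{N(\eta,R)}{\eta^{-1-1/q}\max\{1,(R_*/R)^{1/(\sigma-1)}\}}\ \le\ C.$$

The lower bound holds already for problems with the two equations (5.1) and no inequalities.

*Proof:* The upper bound is Theorem 1. For the lower bound, take an algorithm as in Definition 3 with $N=N(\eta,R)$, and the problem furnished by Propositions 7 and 8. With probability at least $1/4$, the algorithm succeeds and the conclusion of Proposition 8 holds. Hence there is a sequence to which Lemma 2 applies. Since $M\ge1/(3200\eta\varepsilon)$ and $R+1\le2R$, we obtain, for some $c_2>0$,

$$N\ge c_2\eta^{-1-1/q},\qquad N^{\sigma-1}R\ge c_2\eta^{-\sigma-1/q}=c_2\big(\eta^{-1-1/q}\big)^{\sigma-1}R_*.\qquad ¤$$

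**Corollary:** Let $L\ge L_0$. A budget $R(\eta)\ge2$ gives $N(\eta,R(\eta))=O(\eta^{-1-1/q})$ as $\eta\to0$ if and only if $R_*=O(R(\eta))$. In particular, for this optimal order of the step count:

(i) If $s=1$, then of the order of $1/\eta$ restorations are necessary and sufficient, for every $q$.

(ii) A bounded number of restorations suffices if and only if $2\lfloor s/2\rfloor\ge q$, and then two suffice.

(iii) If $s=q$ is odd, then of the order of $\eta^{-1/q}$ restorations are necessary and sufficient. ¤

The proofs also identify the accuracy at which restoration can be truncated. Algorithm 2 tolerates constraint errors up to a small multiple of $\eta^{1/q}$ until its last move. In the other direction, Proposition 8 places no limit on the number of restorations, and shows that of the order of $\eta^{-1-1/q}$ iterates must, in the worst case, lie in $P(40\Lambda\eta^{1/q})$. By comparison, on equality constrained problems the scheme of [14] takes a step at projected gradient norm $\eta$ only when $p=O(\eta^2)$.

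The lower bound has two limitations. The dimension of the example grows as $\eta$ decreases, so nothing is asserted about a fixed dimension. Also, all continuation steps have the same degree. On (5.1), short arcs of degrees $2$ and $3$ drift in opposite directions, and we have not determined what can be gained by mixing degrees.

## Appendix

**Proof of Proposition 6**

We have $F(0)\le100$. Since $0\le G_j\le2$, each summand $F_j$ in (5.2) is at least $-9-30-200$. Hence $F(0)-\inf F\le100+239M\le400M$. At most one of the factors $\chi(t-t_j)$ is nonzero at any point, so $\|\nabla_rF\|\le3\cdot5/30=1/2$.

A symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal [3]. It is therefore enough to estimate derivatives along lines. The restriction of $H+1$ to a line of unit speed has the form $\sqrt{\beta^2+(\lambda-\lambda_0)^2}$ with $\beta\ge1$. Thus the derivatives of $H$ and $y_j$ of each positive order are bounded independently of $n_0$. All the factors in the products in $F_j$ are bounded, together with their derivatives of each order. Hence $\|D^lF_j\|\le C_l'$ for $l\ge1$, with $C_l'$ depending only on $l$. We take $C_l'$ to bound $|\rho^{(l)}|$ as well.

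The summand $F_j$ involves only $t$, $r$, $\zeta_{j-1}$, $\zeta_j$ and $\zeta_{j+1}$. It is locally independent of $(t,r)$ unless $t\in[t_j-40,t_{j+1}+1]$, and this holds for at most two indices $j$. Let $e$ be a unit vector whose $\zeta$ components are $e_1,\dots,e_M$, and put $e_0=e_{M+1}=0$. Then

$$|D^lF[e,\dots,e]|\le C_l'\Big(3+\sum_{j=1}^M\big(\|e_{j-1}\|^2+\|e_j\|^2+\|e_{j+1}\|^2\big)^{l/2}\Big).$$

The sum is at most $3$ for $l\ge2$, and at most $\sqrt{3M}$ for $l=1$. ¤

**Proof of Proposition 8**

Choose $v_1,\dots,v_M$ independently and uniformly on the unit sphere, and stop the run at its $N$-th iterate. We call both iterates and trial points *queries*, and number them $1,2,\dots$ in the order in which they are made. There are at most $\bar N=N+Q$ of them.

Let $T_0=0$. Let $T_j$ be the number of the first query after $T_{j-1}$ which is an iterate in $W_j$, with $T_j=\infty$ if there is none. Call query $\nu$ *premature for $j$* if $\nu\le T_j$ and $y_j\ge1$ at this query.

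Suppose that no query is premature. By Proposition 7, an $\eta$-KTP can then occur only after query $T_M$, and so only after all the $W_j$ have been met. It is thus enough to show that a premature query occurs with probability at most $1/4$. Averaging then yields fixed vectors $v_j$ with the same bound.

Fix $j$. Let $F^1$ be obtained from (5.2) by replacing $S_j$ and $U(y_j)$ by zero wherever they occur. Let $F^0$ be obtained by replacing $V(y_j)$ by zero as well. Consider an auxiliary run, with the same seed, in which (5.4) is used with $F^0$ to answer iterates and with $F^1$ to answer trial points. We end this run after $\bar N$ queries, or earlier if the algorithm stops or its next choice is undefined.

Suppose that the first premature query of the true run has number $\nu$, and is premature for $j$. Let $\nu'<\nu$. Then $\nu'<T_j$, so $y_j<1$ at query $\nu'$, and $F=F^1$ near the corresponding scaled point. If this query is an iterate, then $G_j$ also vanishes nearby, for the following reasons.

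* Either $j=M$, or $\nu'\le T_{j+1}$ and hence $y_{j+1}<1$. In both cases $S_{j+1}$ vanishes nearby.
* If $\nu'\le T_{j-1}$, then $j>1$ and $y_{j-1}<1$, so $S_{j-1}$ vanishes nearby.
* If $T_{j-1}<\nu'<T_j$, then the iterate is outside the closed set $W_j$, so $\chi(t-t_j)\chi(|r|)$ vanishes nearby.

Thus $F=F^0$ near every such iterate. The two runs therefore agree up to and including the choice of query $\nu$. In particular, the auxiliary run makes a query with $y_j\ge1$. Since $H(\zeta_j)\ge\|\zeta_j\|-1$, this query satisfies

$$\text{(A1)}\qquad \langle v_j,\zeta_j\rangle>\|\zeta_j\|/2.$$

We now bound the probability of (A1) in the auxiliary run, conditionally on the seed and on all $v_l$ with $l\ne j$. The function $F^0$ does not involve $v_j$, and a value of $F^1$ involves it only through $\langle v_j,\zeta_j\rangle$.

By the Gram-Schmidt process, completed by a fixed rule when necessary, we obtain orthonormal vectors $e_1,\dots,e_{\bar N}$ in $\mathbb R^{n_0}$ with two properties. The component $\zeta_j$ of query $\nu$ lies in the span of $e_1,\dots,e_\nu$. The vector $e_\nu$ is determined by the numbers $\langle v_j,e_1\rangle,\dots,\langle v_j,e_{\nu-1}\rangle$.

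Given these numbers, the part of $v_j$ orthogonal to $e_1,\dots,e_{\nu-1}$ is uniformly distributed on a sphere of radius at most $1$ in a space of dimension $n_0-\nu+1$. This follows by induction from rotational invariance. Hence

$$\mathbb E\sum_{\nu=1}^{\bar N}\langle v_j,e_\nu\rangle^2\le\frac{\bar N}{n_0-\bar N}=\frac1{16M}.$$

If some query satisfies (A1), the sum exceeds $1/4$. By Markov's inequality this has probability at most $1/(4M)$. Summing over $j$ completes the proof. ¤
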